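\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathrm{E}}

\title{A Short Proof of the Bound on Q-function Jumps in Metric Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimal values in continuous domains can jump. Gottesman et al.\ bound these jumps when the agent can move quickly between nearby states, by summing the return over an unlimited number of attempts to do so. We obtain the same bound from a single attempt: the worst relative drop in value between nearby states satisfies one linear inequality, whose solution is their constant. We also make explicit a condition on the first action that their proof uses, and show that the statement is false without it.
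\end{abstract}

\section{Introduction}

Reinforcement learning (RL) in a continuous space relies on nearby states having similar values. \citet{gottesman2021} observe that the usual form of this requirement, Lipschitz continuity, fails in simple goal-reaching tasks. They propose a coarse-grained replacement and base it on their Theorem~1. Suppose that from within distance $d_{\min}$ of any state, the agent can reach that state in at most $k$ steps with probability $1-\delta$, and can stay near it otherwise. The theorem asserts that state--action pairs $x_1,x_2$ whose states are within $d_{\min}$ satisfy
\begin{equation}
\label{eq:main}
|Q^*(x_1)-Q^*(x_2)|\le \kappa\left(\max_{i=1,2}Q^*(x_i)-\frac{r_{\min}}{1-\gamma}\right),
\qquad \kappa\equiv\frac{1-\gamma^k}{1-\delta\gamma^k}.
\end{equation}

The original proof lets the agent retry until it succeeds. It takes the distribution of the number of attempts, bounds the return for each number, and then sums and recombines three infinite series. We show that the retries need not be analyzed at all. If $\varepsilon$ is the worst relative drop in value between nearby states, one attempt gives
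\[
1-\varepsilon\ \ge\ \gamma^k(1-\delta\varepsilon),
\]
and this is the inequality $\varepsilon\le\kappa$.

One point about the statement needs care. A Q-value fixes the first action, and the original proof uses reachability with that action already fixed. With the hypothesis read in this way, we prove Eq.~\ref{eq:main} for all such pairs, with the same constant. If the hypothesis instead lets the agent choose its first action, Eq.~\ref{eq:main} is false for arbitrary actions (Sec.~\ref{sec:example}). Our proof then gives the bound for $V^*$, for optimal actions, and for every action to which the original argument applies.

\section{Background and Notation}

Consider an MDP with metric state space $(\mathcal S,d)$, action space $\mathcal A$, transition kernel $T$, discount $\gamma\in(0,1)$, and bounded rewards $R(s,a)\ge r_{\min}$. We write $x_i=(s_i,a_i)$. Termination is modeled as usual by an absorbing state with zero reward, which counts toward $r_{\min}$. Under the customary measurability conventions, the optimal values satisfy the Bellman equations \citep{bertsekas1978}:
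\begin{equation}
\label{eq:bellman}
Q^*(s,a)=R(s,a)+\gamma\,\E_{z\sim T(\cdot|s,a)}V^*(z),\qquad V^*(s)=\sup_a Q^*(s,a).
\end{equation}
The main proof uses no other fact about MDPs.

Fix $d_{\min}>0$, an integer $k\ge1$, and $\delta\in[0,1]$. Two states, possibly equal, are \emph{neighbors} if their distance is at most $d_{\min}$. The constant $\kappa$ lies in $[0,1]$, and its definition can be rewritten as
\begin{equation}
\label{eq:kappa}
1-\kappa=\gamma^k(1-\delta\kappa).
\end{equation}

\section{Related Work}

The bound, its hypothesis, and the idea of steering from the worse state to the better one are taken from \citet{gottesman2021}. Our numbering and remarks refer to the 2021 arXiv version, which contains the only earlier proof we know. Their Theorem~2 is an independent volume estimate and is not treated here.

Comparing values by traveling between states is an older idea. \citet{bartlett2009} and \citet{jaksch2010} bound the span of undiscounted values by diameters of the MDP. \citet{dai2019} refine this by accounting for the rewards collected on the way, and \citet{yu2020} uses hitting times to control differences of discounted values. These bounds involve the expected duration or cost of the whole journey, which our proof does not compute.

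Both devices in our proof are standard. Bounding a worst-case loss in terms of itself is common in dynamic programming; see, for example, \citet{singh1994}. Freezing a trajectory on arrival is the usual construction of a stopped supermartingale. Our contribution is to apply them to the relative drop between neighbors, where they remove the calculation.

\section{Motivating Example: The First Action in a Two-State Domain}
\label{sec:example}

Take two states, $0$ and $1$, at distance $d_{\min}/2$. There are two deterministic actions, \emph{stay} and \emph{switch}, and $R(s,a)=s$, so $r_{\min}=0$. It is optimal to go to state $1$ and remain there, which gives
\[
V^*(1)=Q^*(1,\text{stay})=\frac1{1-\gamma},\qquad
V^*(0)=\frac{\gamma}{1-\gamma},\qquad
Q^*(0,\text{stay})=\frac{\gamma^2}{1-\gamma}.
\]
Let $x_1=(1,\text{stay})$ and $x_2=(0,\text{stay})$. The left side of Eq.~\ref{eq:main} is $1+\gamma$.

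An agent that chooses its first action reaches either state in one step, and is never as far as $d_{\min}$ from it. But with $k=1$ and $\delta=0$, the right side of Eq.~\ref{eq:main} is $1$, so the inequality fails. An agent whose first action is imposed may need two steps. With $k=2$ the right side is $1+\gamma$, and equality holds. The hypothesis must therefore say who chooses the first action.

\section{Bounding the Jumps of Q-functions}

An \emph{attempt} from $s$ to a neighbor $s'$ is a run of a possibly history-dependent policy from $s$. It stops at the first time $t\ge1$ at which it visits $s'$, or at time $k$ if that comes first. We require that
\begin{enumerate}
\item[(i)] it stops at $s'$ with probability at least $1-\delta$, and
\item[(ii)] it stops at a neighbor of $s'$ with probability $1$.
\end{enumerate}
Its first action is said to \emph{open} the attempt.\footnote{A randomized first action adds nothing, since (i) and (ii) then also hold conditionally on some value of that action.}

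\begin{assumption}
\label{ass:reach}
For any distinct neighbors $s,s'$, some action opens an attempt from $s$ to $s'$.
\end{assumption}

This follows from Assumption~1 of \citet{gottesman2021} under either reading. Their proof bounds $Q^*(s_2,a_2)$ below by the return of a policy that heads for $s_1$. This step is justified when $a_2$ opens an attempt or is optimal. By the \emph{every-action reading} of their assumption we mean that, for all neighbors $s,s'$, every action opens an attempt from $s$ to $s'$.

\begin{theorem}
\label{thm:main}
Under Assumption~\ref{ass:reach}, let $d(s_1,s_2)\le d_{\min}$, and label $x_1,x_2$ so that $Q^*(x_1)\ge Q^*(x_2)$.
\begin{enumerate}
\item[(a)] Eq.~\ref{eq:main} holds with $V^*(s_i)$ in place of $Q^*(x_i)$.
\item[(b)] Eq.~\ref{eq:main} holds if $a_2$ opens an attempt from $s_2$ to $s_1$, or is optimal at $s_2$. In particular, under the every-action reading it holds for all $a_1,a_2$.
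\end{enumerate}
\end{theorem}

Appendix~\ref{app:main} gives the proof. After rewards are shifted to be nonnegative, an attempt costs at most a factor $\gamma^k$ in discounting. It fails with probability at most $\delta$. A failure leaves the agent at a neighbor of the target, where it has lost at most the fraction $\varepsilon$ that we are trying to bound. So at least a fraction $\gamma^k(1-\delta\varepsilon)$ of the target's value is retained.

The shortcut loses nothing, as the next result shows (proof in Appendix~\ref{app:sharp}).

\begin{proposition}
\label{prop:sharp}
For every $\gamma$, $k$ and $\delta$, there is a finite MDP satisfying Assumption~\ref{ass:reach} in which both parts of Theorem~\ref{thm:main} hold with equality for a pair of points with different values.
\end{proposition}

\section{Implications for RL}

Replacing $\max_i Q^*(x_i)$ by the largest value in the domain gives the global bound in Corollary~1 of \citet{gottesman2021}, under the same condition on the first action. When that condition cannot be checked, a limit on the step length is enough, at the price of a larger constant (proof in Appendix~\ref{app:step}).

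\begin{proposition}
\label{prop:step}
In the setting of Theorem~\ref{thm:main}, suppose that the state following $x_2$ is almost surely a neighbor of $s_2$. Then Eq.~\ref{eq:main} holds with $1-\gamma(1-\kappa)^2$ in place of $\kappa$.
\end{proposition}

The proof also adapts to noisy dynamics in which the target is reached only approximately, or in which a failure can carry the agent farther away. These are the settings of Theorems~3 and~4 of \citet{gottesman2021}, and Appendix~\ref{app:variants} recovers both bounds.

\section{Conclusion}

A failed attempt to reach a nearby state leaves the agent with a problem of the same kind. Measuring that problem by its worst relative loss reduces the bound on Q-function jumps to one linear inequality, which gives the best possible constant.

\appendix

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\begin{proof}
Subtracting $r_{\min}$ from every reward subtracts $r_{\min}/(1-\gamma)$ from every value. We may therefore take $r_{\min}=0$, so that all rewards and values are nonnegative. Let $\varepsilon$ be the least number in $[0,1]$ such that
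\begin{equation}
\label{eq:eps}
V^*(s)\ge(1-\varepsilon)V^*(s')\qquad\text{for all neighbors } s,s'.
\end{equation}
It exists because the numbers with this property form a closed set containing $1$.

Let $a$ open an attempt from $s$ to $s'$. Let $z_1,\dots,z_k$ be the states it visits, with the last state repeated if it stops early. Dropping the reward in Eq.~\ref{eq:bellman} gives $Q^*(s,a)\ge\gamma\,\E V^*(z_1)$ and
$V^*(z_t)\ge\gamma\,\E[V^*(z_{t+1})\mid\text{history up to }t]$. The latter also holds after stopping, since $V^*\ge\gamma V^*$. Hence
\begin{equation}
\label{eq:chain}
V^*(s)\ \ge\ Q^*(s,a)\ \ge\ \gamma^k\,\E V^*(z_k)\ \ge\ \gamma^k(1-\delta\varepsilon)V^*(s').
\end{equation}
For the last step, $z_k\ne s'$ has probability at most $\delta$ by (i), and on that event $V^*(z_k)\ge(1-\varepsilon)V^*(s')$ by (ii) and Eq.~\ref{eq:eps}.

The inequality between the two ends of Eq.~\ref{eq:chain} holds for all neighbors: by Assumption~\ref{ass:reach} if $s\neq s'$, and trivially if $s=s'$. Minimality of $\varepsilon$ now gives
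\[
1-\varepsilon\ge\gamma^k(1-\delta\varepsilon),\qquad\text{that is,}\qquad\varepsilon\le\kappa.
\]
With Eq.~\ref{eq:eps}, this proves (a). For (b), use Eqs.~\ref{eq:chain} and~\ref{eq:kappa} if $a_2$ opens an attempt, and Eq.~\ref{eq:eps} if it is optimal. In both cases
\[
Q^*(x_2)\ge(1-\kappa)V^*(s_1)\ge(1-\kappa)Q^*(x_1),
\]
which is Eq.~\ref{eq:main}.
\end{proof}

\section{Variants of Assumption~\ref{ass:reach}}
\label{app:variants}

Each variant changes the definition of an attempt. In both, $x_1,x_2$ are as in Theorem~\ref{thm:main}(b), with attempts understood in the new sense. The proofs again take $r_{\min}=0$.

\subsection{Reaching the target approximately}

Fix $d_0>0$ and let $G(s')$ be the ball of radius $d_0$ around $s'$. An attempt now stops at its first visit to $G(s')$ at a time $t\ge1$, or at time $k$ if that comes first. It must stop in $G(s')$ with probability at least $1-\delta$, and otherwise almost surely at a neighbor of $s'$.

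\begin{proposition}
Suppose that, for every $s'$, such an attempt exists from each neighbor of $s'$ outside $G(s')$, and that $V^*\ge V^*(s')-\eta$ on $G(s')$. Then Eq.~\ref{eq:main} holds with $(1-\kappa)\eta$ added to its right side.
\end{proposition}

\begin{proof}
Put $M(s')=\max\{V^*(s')-\eta,0\}$, so that $V^*\ge M(s')$ on $G(s')$. Define $\varepsilon$ by Eq.~\ref{eq:eps} with $M(s')$ in place of $V^*(s')$. Eq.~\ref{eq:chain} then holds with the same replacement, and the inequality between its ends is trivial for $s\in G(s')$. Thus $\varepsilon\le\kappa$ as before, and
$Q^*(x_2)\ge(1-\kappa)M(s_1)\ge(1-\kappa)(Q^*(x_1)-\eta)$.
\end{proof}

Since $1-\kappa=\gamma^k(1-\delta)/(1-\delta\gamma^k)$, this is the bound in Theorem~3 of \citet{gottesman2021}. The condition on $\eta$ follows from their Assumption~3, read as the upper bound on local differences that their proof uses.

\subsection{Failures that move away from the target}

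Fix an integer $n\ge1$. Replace (ii) by the requirement that the final state is almost surely joined to $s'$ by a chain of at most $n$ links, each between neighbors.

\begin{proposition}
Suppose that Assumption~\ref{ass:reach} holds in this sense and that $n\delta<1$. Then Eq.~\ref{eq:main} holds with $1-\gamma^{\tilde k}$ in place of $\kappa$, where $\tilde k=k/(1-n\delta)$.
\end{proposition}

\begin{proof}
Put $\rho=1-\varepsilon$, with $\varepsilon$ as in Eq.~\ref{eq:eps}. Applying that equation along the chain of links gives $V^*(z_k)\ge\rho^nV^*(s')$. So Eq.~\ref{eq:chain} holds with final coefficient $\beta=\gamma^k(1-\delta+\delta\rho^n)>0$. Minimality of $\varepsilon$ and the weighted AM--GM inequality give
\[
\rho\ge\beta\ge\gamma^k\rho^{n\delta}.
\]
As $\rho>0$, it follows that $\rho\ge\gamma^{\tilde k}$, and then $\beta\ge\gamma^{k+n\delta\tilde k}=\gamma^{\tilde k}$. In either case for $a_2$, we get $Q^*(x_2)\ge\gamma^{\tilde k}V^*(s_1)\ge\gamma^{\tilde k}Q^*(x_1)$.
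\end{proof}

In Theorem~4 of \citet{gottesman2021}, a failure ends within $d_{\max}$ of the starting state, and the proof cuts this distance into pieces of length at most $d_{\min}$. Whenever that is possible, as in a convex subset of a normed space, we may take $n=\lceil d_{\max}/d_{\min}\rceil+1$. Our $\tilde k$ is then theirs, and $n\delta<1$ is the drift condition in their proof. Their random-walk analysis and their restriction $r_{\min}\le0$ are not needed.

\section{Proof of Proposition~\ref{prop:sharp}}
\label{app:sharp}

\begin{proof}
Take states $0,\dots,k$ at mutual distance $d_{\min}/2$, with reward $1$ in state $k$ and $0$ elsewhere. The action \emph{advance} moves $i$ to $i+1$ for $i<k-1$ and leaves $k$ fixed. From $k-1$ it leads to $k$ with probability $1-\delta$, and to $0$ otherwise. For each state $j$ there is also an action moving $i$ to $\min(i,j)$. Lower states are reached in one step and higher states by advancing, so Assumption~\ref{ass:reach} holds.

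Let $H=1/(1-\gamma)$. Define $W(k)=H$ and $W(i)=\gamma^{k-i}(1-\delta\kappa)H$ for $i<k$. By Eq.~\ref{eq:kappa}, $W(0)=(1-\kappa)H$. The Bellman backup of $W$ under \emph{advance} equals $W$. This is immediate except at $k-1$, where
\[
\gamma\big[(1-\delta)H+\delta(1-\kappa)H\big]=\gamma(1-\delta\kappa)H=W(k-1).
\]
Since $W$ is nondecreasing, any other action $a$ has backup at most $R(i,a)+\gamma W(i)\le W(i)$. The Bellman equations of a finite discounted MDP have a unique solution, so $W=V^*$ and \emph{advance} is optimal. The points $x_1=(k,\text{advance})$ and $x_2=(0,\text{advance})$ have values $H$ and $(1-\kappa)H$, which gives equality in both parts.
\end{proof}

\section{Proof of Proposition~\ref{prop:step}}
\label{app:step}

\begin{proof}
Take $r_{\min}=0$ and let $z\sim T(\cdot|s_2,a_2)$. Eq.~\ref{eq:bellman} and two uses of Eq.~\ref{eq:eps}, with $\varepsilon\le\kappa$, give
\[
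Q^*(x_2)\ge\gamma\,\E V^*(z)\ge\gamma(1-\kappa)V^*(s_2)\ge\gamma(1-\kappa)^2V^*(s_1)\ge\gamma(1-\kappa)^2Q^*(x_1).\qedhere
\]
\end{proof}

\end{document}
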